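# Sharp linear rates of the primal-dual fixed point algorithm with constant and dynamic stepsizes for strongly convex problems with anisotropic total variation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the primal-dual fixed point algorithm PDFP²O for minimizing $\|Dx\|_1+f_2(x)$, where $f_2$ is smooth and strongly convex with condition number $\kappa$. Its standard linear rate requires $D$ to have full row rank, which excludes total variation in two dimensions. We determine its worst-case number of iterations per digit, up to absolute constants, for every nonzero $D$ and all constant stepsizes in the usual range. For anisotropic total variation on a square image with $n\ge81$ pixels and $\kappa\ge2$, the customary stepsize needs order $\kappa+n^2$ iterations per digit, while a smaller constant stepsize needs order $\kappa+n\sqrt\kappa$. We then construct images on which dynamic stepsizes in the usual range cannot improve the latter order, if they are prescribed or depend continuously on the past iterates. The lower bound $n\sqrt\kappa$ extends to a class of projected schemes with momentum and averaging.

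**Mathematics Subject Classification** 90C25, 90C60, 47H09

## 1 Introduction

The aim of this paper is to find out how fast a primal-dual fixed point algorithm can solve

$$\min_{x\in\mathbb R^n}\ \|Dx\|_1+f_2(x),\tag{1.1}$$

where $D\in\mathbb R^{m\times n}$ is nonzero and $f_2$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient. Any other modulus of convexity, and any weight on the first term, can be removed by scaling the objective and $x$. Thus (1.1) contains the restoration model

$$\min_x\ \tfrac12\|Ax-b\|^2+\mu\|Dx\|_1\tag{1.2}$$

whenever $A$ has full column rank. Our main example is the *grid matrix*, which takes the differences of horizontally and vertically adjacent pixels of an $N\times N$ image. In that case $n=N^2$ and $\|Dx\|_1$ is the anisotropic total variation.

Chen, Huang and Zhang [2] proved that their algorithm PDFP²O, with stepsizes $\gamma$ and $\lambda$, converges with the factor

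$$\max\Big\{\nu,\sqrt{1-\lambda\,\lambda_{\min}(DD^T)}\Big\},\tag{1.3}$$

where $\nu$ is the Lipschitz constant of $I-\gamma\nabla f_2$. Wen, Yue, Tang and Peng [1] let the stepsizes vary. They state a relaxed version of (1.3) in their Theorem 3.5, and they report faster convergence in an experiment with anisotropic total variation. For the grid matrix, however, $\lambda_{\min}(DD^T)=0$, so (1.3) gives no rate. This leaves two questions: what is the rate for this regularizer, and how much can dynamic stepsizes improve it?

Let $\rho$ denote the worst-case convergence factor (Definition 3.2). Let $\ell(D)$ be the least value of $\lambda_{\min}(D_SD_S^T)$ over linearly independent sets $S$ of rows. We prove the following.

1. For every nonzero $D$, $0<\gamma<2/\kappa$ and $0<\lambda\le\|D\|^{-2}$,
$$1-\rho\asymp\min\Big\{\gamma,\ 2-\gamma\kappa,\ \frac{\lambda\,\ell(D)}{\gamma\kappa}\Big\},$$
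with absolute constants.
2. For the grid matrix, $\ell(D)$ has order $n^{-2}$, although the least positive eigenvalue of $DD^T$ has order $n^{-1}$. With $\lambda=1/8$, the stepsize $\gamma=1/\kappa$ therefore needs order $\kappa+n^2$ iterations per digit, and $\gamma=1/(\kappa+n\sqrt\kappa)$ needs order $\kappa+n\sqrt\kappa$.
3. For the grid matrix with $N\ge9$ and $\kappa\ge2$, no continuous rule for the parameters of [1] with $\gamma_k\le2/\kappa$ beats the order $\kappa+n\sqrt\kappa$. The lower bound $n\sqrt\kappa$ holds for every continuous scheme in the larger class of Section 2.

The cost is thus governed by the area of the image rather than its diameter. The projection step transmits no information across a jump, and the jumps can force information through a corridor that visits a fixed fraction of the pixels.

Section 2 describes the algorithms. Section 3 proves the upper bounds and then the lower bounds. Section 4 compares them with earlier work, and Section 5 evaluates them for the image size used in [1].

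## 2 Fixed point algorithms with constant and dynamic stepsizes

Let $C=[-1,1]^m$ and let $P_C$ be the projection onto $C$. Since $(I-\mathrm{prox}_{t\|\cdot\|_1})(u)=tP_C(u/t)$, the method of [2] takes the following form. It was also introduced in [3, 4].

**Algorithm 1** (PDFP²O). Choose $x_0\in\mathbb R^n$, $y_0\in C$, $0<\gamma<2/\kappa$ and $0<\lambda\le\|D\|^{-2}$. For $k\ge0$,

$$\begin{aligned}
z_k&=x_k-\gamma\nabla f_2(x_k),\\
y_{k+1}&=P_C\big(y_k+\tfrac\lambda\gamma D(z_k-\gamma D^Ty_k)\big),\\
x_{k+1}&=z_k-\gamma D^Ty_{k+1}.
\end{aligned}$$

For $\kappa=\gamma=1$ this is the unrelaxed denoising algorithm FP²O of Micchelli, Shen and Xu [5]. Algorithms 5 and 6 of [1] add varying stepsizes and a relaxation.

**Algorithm 2** (PDFP²O with dynamic stepsizes). Let $v_0$ be a fixed positive multiple of $y_0$. For $k\ge0$, choose $\gamma_k,\lambda_k>0$ and $\alpha_k\in[0,1)$, and set

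$$\begin{aligned}
z_k&=x_k-\gamma_k\nabla f_2(x_k),\\
y_{k+1}&=P_C\big(\tfrac{\lambda_k}{\gamma_k}[v_k+D(z_k-\lambda_kD^Tv_k)]\big),\\
v_{k+1}&=\alpha_kv_k+(1-\alpha_k)\tfrac{\gamma_k}{\lambda_k}y_{k+1},\\
x_{k+1}&=\alpha_kx_k+(1-\alpha_k)(z_k-\gamma_kD^Ty_{k+1}).
\end{aligned}$$

We assume that $\gamma_k$ and $\lambda_k$ are taken from a compact subset of $(0,\infty)$, which may depend on $k$. Our main lower bound applies to the following larger class.

**Algorithm 3** (projected scheme with memory). For $k\ge0$,

$$\begin{aligned}
\bar x_k&=x_0+\sum_{j\le k}a_{kj}\nabla f_2(x_j)+\sum_{j\le k}b_{kj}D^Ty_j,\\
y_{k+1}&=P_C\Big(\sigma_kD\bar x_k+\sum_{j\le k}c_{kj}y_j\Big),\\
x_{k+1}&=x_0+\sum_{j\le k}a'_{kj}\nabla f_2(x_j)+\sum_{j\le k+1}b'_{kj}D^Ty_j.
\end{aligned}$$

The scalar coefficients of iteration $k$ may depend on $D$, on $\kappa$ and on the *history* $(x_j,y_j,f_2(x_j),\nabla f_2(x_j))_{j\le k}$. We require a number $\Lambda_k$, independent of the history, that bounds their absolute values and satisfies $\sigma_k\ge1/\Lambda_k$.

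A rule for the coefficients or parameters is *continuous* if it is a continuous function of the history. Every prescribed schedule is continuous.

Unrolling the recursions for $x_k$ and $v_k$ shows that Algorithm 2 is a case of Algorithm 3, with $\sigma_k=\lambda_k/\gamma_k$. So is Algorithm 1 with $\gamma,\lambda$ replaced by $\gamma_k,\lambda_k$. The class is preserved by adding extrapolation, averaging or restarts on a prescribed schedule.

## 3 Convergence analysis

### 3.1 General convergence

Throughout, $f_2$ is as in (1.1), $x^*$ is the minimizer, and

$$Y^*=\{y\in\partial\|\cdot\|_1(Dx^*):\ \nabla f_2(x^*)+D^Ty=0\}.$$

This set is nonempty by the sum rule. It need not be a single point.

**Definition 3.1.** Let $\ell=\ell(D)=\min_S\lambda_{\min}(D_SD_S^T)$, where $D_S$ ranges over the nonempty linearly independent sets of rows of $D$.

**Definition 3.2.** For fixed $D$ and $\kappa$, the *worst-case factor* of an algorithm is

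$$\rho=\limsup_{k\to\infty}\left(\sup\frac{\|x_k-x^*\|}{\|x_0-x^*\|+\operatorname{dist}(y_0,Y^*)}\right)^{1/k}.$$

The supremum is over all $f_2$, $x_0$ and $y_0\in C$ for which the denominator is nonzero.

The first lemma is a standard form of Hoffman's bound [6, 7]. We prove it because the exact constant matters.

**Lemma 3.1.** *For $y\in C$ and $y^*\in Y^*$, we have $\ell\operatorname{dist}(y,Y^*)^2\le\|D^T(y-y^*)\|^2$.*

*Proof.* Any $y'\in C$ with $D^Ty'=D^Ty^*$ satisfies $\langle y',Dx^*\rangle=\|Dx^*\|_1$, so it belongs to $Y^*$.

Consider the polyhedron of vectors $d$ such that $D^Td=D^T(y-y^*)$ and each $d_i$ is a nonnegative multiple of $y_i-y_i^*$. It contains no line. Hence $y-y^*=d+r$, where $d$ is a convex combination of vertices and $r$ is a recession direction.

The rows in the support of a vertex are independent, so $\sqrt\ell\,\|d\|\le\|D^T(y-y^*)\|$. Moreover $D^Tr=0$, and $y^*+r$ lies coordinatewise between $y^*$ and $y$. Thus $y-d=y^*+r\in Y^*$. ∎

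**Lemma 3.2.** *For the grid matrix, $\ell=4\sin^2\frac{\pi}{2n}$.*

*Proof.* Independent sets of rows are forests in the grid. For a forest, $\lambda_{\min}(D_SD_S^T)$ is the least positive Laplacian eigenvalue among its components. By Fiedler's theorem [8], this eigenvalue is at least $4\sin^2\frac{\pi}{2n'}$ for a connected graph on $n'\ge2$ vertices, with equality for the path. The grid contains a path through all $n$ pixels. ∎

For the analysis of Algorithm 1, put

$$K=\sqrt\lambda D,\quad M=I-KK^T,\quad s=\lambda\ell\in(0,1],\quad \nu=\max\{1-\gamma,\gamma\kappa-1\}.$$

Then $0\preceq M\preceq I$, and $I-\gamma\nabla f_2$ is $\nu$-Lipschitz. We write $\|w\|_M^2=\langle w,Mw\rangle$. Let $w_k,W,W^*$ be $y_k,C,Y^*$ multiplied by $\gamma/\sqrt\lambda$. For $w^*\in W^*$, define

$$e_k=x_k-x^*,\quad g_k=\gamma\big(\nabla f_2(x_k)-\nabla f_2(x^*)\big),\quad h(w)=\langle Kx^*,w^*-w\rangle.$$

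Neither $h$ nor $K^Tw^*$ depends on the choice of $w^*$. The function $h$ is nonnegative on $W$ and zero on $W^*$. Finally, let $\Delta_k=\min_{w^*\in W^*}\|w_k-w^*\|_M$. By Lemma 3.1,

$$\Delta_k^2=\operatorname{dist}(w_k,W^*)^2-\|K^T(w_k-w^*)\|^2\le(1-s)\operatorname{dist}(w_k,W^*)^2.\tag{3.1}$$

**Lemma 3.3.** *For $k\ge1$ and $u\in W$,*

$$K^T(w_k-w^*)=e_{k-1}-g_{k-1}-e_k,\tag{3.2}$$

$$\langle M(w_k-w_{k-1}),w_k-u\rangle\le\langle e_k,K^T(w_k-u)\rangle+h(u)-h(w_k),\tag{3.3}$$

$$\Delta_k^2-\Delta_{k-1}^2\le2\langle e_k,e_{k-1}-g_{k-1}-e_k\rangle-2h(w_k).\tag{3.4}$$

*Proof.* The primal update is $x_k=z_{k-1}-K^Tw_k$, which gives (3.2). The dual update is $w_k=P_W(Mw_{k-1}+Kz_{k-1})$. Its variational inequality reads

$$\langle Kx_k-M(w_k-w_{k-1}),w_k-u\rangle\ge0,$$

which is (3.3). Twice the left side of (3.3) is at least $\|w_k-u\|_M^2-\|w_{k-1}-u\|_M^2$. Taking for $u$ a point of $W^*$ that attains $\Delta_{k-1}$ gives (3.4). ∎

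As a first consequence, (1.3) holds for every $D$ with $\ell$ in place of $\lambda_{\min}(DD^T)$.

**Theorem 3.1.** *In Algorithm 1, the quantity $E_k=\|e_k\|^2+\operatorname{dist}(w_k,W^*)^2$ satisfies*

$$E_k\le\nu^2\|e_{k-1}\|^2+\Delta_{k-1}^2\le\max\{\nu^2,1-s\}\,E_{k-1}.$$

*Proof.* By (3.2),

$$2\langle e_k,e_{k-1}-g_{k-1}-e_k\rangle=\|e_{k-1}-g_{k-1}\|^2-\|e_k\|^2-\|K^T(w_k-w^*)\|^2.$$

Insert this in (3.4) and use (3.1). ∎

For small $\gamma$ the algorithm can be much faster than this. To see it, we also test (3.3) against a moving average of the dual iterates. The average appears only in the proof.

**Theorem 3.2.** *Suppose $\gamma\le1/\kappa$. Put $V_k=\|e_k\|^2+\Delta_k^2$ and $T=\frac4\gamma+\frac{2\gamma\kappa}{s}$. Then Algorithm 1 satisfies*

$$V_k\le4(1+1/T)^{-k}V_0.$$

*Proof.* Let $\tau=\gamma/2$ and $L=\gamma\kappa-\tau\le1-\tau$. The function

$$F(e)=\gamma\big[f_2(x^*+e)-f_2(x^*)-\langle\nabla f_2(x^*),e\rangle\big]-\tfrac\tau2\|e\|^2$$

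is $\tau$-strongly convex, has an $L$-Lipschitz gradient, and attains its minimum $0$ at $0$. Hence $F$ and its conjugate satisfy

$$F(e)\ge\tfrac\tau2\|e\|^2,\qquad \tfrac1{2L}\|p\|^2\le F^*(p)\le\tfrac1{2\tau}\|p\|^2.\tag{3.5}$$

Put $p_k=\nabla F(e_k)=g_k-\tau e_k$ and $\phi_k=F^*(p_{k-1})+h(w_k)$. The descent lemma gives

$$F(e_k)+F^*(p_{k-1})\le\langle e_k,p_{k-1}\rangle+\tfrac{1-\tau}2\|e_k-e_{k-1}\|^2.\tag{3.6}$$

*First inequality.* By (3.6),

$$2\langle e_k,(1-\tau)e_{k-1}-p_{k-1}-e_k\rangle\le(1-\tau)\|e_{k-1}\|^2-(1+\tau)\|e_k\|^2-2F(e_k)-2F^*(p_{k-1}).$$

Together with (3.4) and (3.5), this yields

$$V_k+\gamma\|e_k\|^2+2\phi_k\le V_{k-1}.\tag{3.7}$$

*Second inequality.* Let $\bar w_0\in W^*$ attain $\Delta_0$, let $\bar p_0=-\tau e_0$, and define

$$\bar w_k=(1-\tau)\bar w_{k-1}+\tau w_k,\qquad \bar p_k=(1-\tau)\bar p_{k-1}+\tau p_{k-1}.$$

Then $\bar w_k\in W$, and (3.2) gives by induction

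$$K^T(\bar w_k-w^*)=-\tau e_k-\bar p_k.\tag{3.8}$$

Put $U_k=\|w_k-\bar w_k\|_M^2$ and $G_k=F^*(\bar p_k)+h(\bar w_k)\ge0$. By convexity,

$$G_k\le(1-\tau)G_{k-1}+\tau\phi_k.\tag{3.9}$$

Take $u=\bar w_{k-1}$ in (3.3). Since $w_k-\bar w_{k-1}=(w_k-\bar w_k)/(1-\tau)$ and $(1-\tau)^{-2}\ge1+\gamma$, twice the left side is at least $(1+\gamma)U_k-U_{k-1}$. On the right side, (3.2) and (3.8) give

$$K^T(w_k-\bar w_{k-1})=e_{k-1}-e_k+\bar p_{k-1}-p_{k-1}.$$

The Fenchel–Young inequality $\langle e_k,\bar p_{k-1}\rangle\le F(e_k)+F^*(\bar p_{k-1})$ and (3.6) imply

$$\langle e_k,\bar p_{k-1}-p_{k-1}\rangle\le F^*(\bar p_{k-1})-F^*(p_{k-1})+\tfrac12\|e_k-e_{k-1}\|^2.$$

Therefore

$$(1+\gamma)U_k+\|e_k\|^2+2\phi_k\le U_{k-1}+\|e_{k-1}\|^2+2G_{k-1}.\tag{3.10}$$

*Conclusion.* Define

$$\mathcal L_k=V_k+\|e_k\|^2+U_k+\big(\tfrac4\tau-2\big)G_k,\qquad \mathcal Q_k=\gamma\|e_k\|^2+\gamma U_k+2G_k.$$

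Adding (3.7) and (3.10), and bounding $\phi_k$ from below by (3.9), gives $\mathcal L_k+\mathcal Q_k\le\mathcal L_{k-1}$. By Cauchy–Schwarz and (3.5),

$$\|\tau e_k+\bar p_k\|^2\le(\tau+L)\big(\tau\|e_k\|^2+\|\bar p_k\|^2/L\big)\le\gamma\kappa\,\mathcal Q_k.$$

Lemma 3.1 applied to $\bar w_k$, together with (3.8), now shows that

$$\Delta_k^2\le2U_k+2\operatorname{dist}(\bar w_k,W^*)^2\le2U_k+\tfrac{2\gamma\kappa}{s}\mathcal Q_k.$$

Hence

$$\mathcal L_k\le2\|e_k\|^2+3U_k+\tfrac8\gamma G_k+\tfrac{2\gamma\kappa}s\mathcal Q_k\le T\mathcal Q_k,$$

and so $(1+1/T)\mathcal L_k\le\mathcal L_{k-1}$. Finally, $U_0=\Delta_0^2$ and $G_0\le\frac\tau2\|e_0\|^2$, which gives $\mathcal L_0\le4V_0$. ∎

### 3.2 Linear convergence rate for constant stepsizes

We next show that the rows which determine $\ell$ always produce a slow trajectory.

**Lemma 3.4.** *Algorithm 1 has $\rho\ge\nu$. It also has $\rho\ge z$ for every root $z\in(0,1)$ of*

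$$z^2-(1-s)(1+r)z+(1-s)r=0,\qquad r=1-\gamma\kappa.\tag{3.11}$$

*Proof.* Choose $x^*$ orthogonal to no nonzero row of $D$, and let $y^*=\operatorname{sign}(Dx^*)$. Take

$$f_2(x)=\tfrac c2\|x-x^*\|^2-\langle D^Ty^*,x\rangle,\qquad c\in\{1,\kappa\}.$$

If $y_0=y^*$ and $x_0$ is close to $x^*$, then $y_k=y^*$ and $e_k=(1-\gamma c)^ke_0$ for all $k$. Thus $\rho\ge\nu$.

For the second claim, let $S$ attain $\ell$. Let $\eta$ be a unit vector supported on $S$ with $(DD^T\eta)_S=\ell\eta_S$. Put

$$y_i^*=0\ \ (i\in S),\qquad y_i^*=-\operatorname{sign}(DD^T\eta)_i\ \ (i\notin S),\qquad f_2(x)=\tfrac\kappa2\|x\|^2-\langle D^Ty^*,x\rangle.$$

Then $x^*=0$ and $y^*\in Y^*$. The polynomial (3.11) equals $sr^2$ at $r$, so a positive root $z$ differs from $r$. Let $\beta=z/(z-r)$. Then $\beta z=r\beta+z$, and (3.11) says that $s(1+r\beta)=1-z$. We claim that

$$y_k=y^*+z^k\eta,\qquad x_k=-\gamma\beta z^kD^T\eta$$

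is a trajectory. The primal update holds because $\beta z=r\beta+z$. The argument of $P_C$ is

$$y_k-z^k\,\frac{1-z}{\ell}\,DD^T\eta.$$

On $S$ it equals $z^{k+1}\eta$ and is left unchanged by the projection. Outside $S$, the choice of signs makes it project to $y^*$. This proves the claim. Since $D^T\eta\ne0$, we obtain $\rho\ge z$. ∎

**Theorem 3.3.** *Let $\theta=\min\{\gamma,\,2-\gamma\kappa,\,\lambda\ell/(\gamma\kappa)\}$. For every nonzero $D$, Algorithm 1 satisfies*

$$\frac{\theta}{14}\le1-\rho\le4\theta.$$

*If $\kappa=\gamma=1$ and $\lambda\ell\le\frac12$, then $\rho=1-\lambda\ell$ exactly.*

*Proof.* Put $a=\gamma\kappa\in(0,2)$, and note that $\theta\le1$. If $a\le1$, Theorem 3.2 gives $1-\rho\ge1/(2T+2)\ge\theta/14$. If $a>1$, Theorem 3.1 gives $1-\rho\ge\min\{1-\nu,s/2\}\ge\theta/2$.

In the other direction, Lemma 3.4 gives $1-\rho\le\min\{\gamma,2-a\}$. If $s>a^2/4$, then $\gamma\le a<4s/a$ and we are done. Otherwise, substitute $z=1-t$ in (3.11) to obtain

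$$t^2-\big(a+s(2-a)\big)t+s=0.$$

The left side is positive at $0$ and nonpositive at $2s/a<1$. So there is a root $t\in(0,2s/a]$, and Lemma 3.4 gives $1-\rho\le2s/a$.

Now let $\kappa=\gamma=1$ and $s\le\frac12$. Then $1-s$ is a root of (3.11), so $\rho\ge1-s$. Also $e_k=-K^T(w_k-w^*)$ for $k\ge1$, so Lemma 3.1 and (3.1) give $\|e_k\|^2\ge\frac s{1-s}\Delta_k^2$.

Let $w^*$ attain $\Delta_{k-1}$, and put $d=\|w_k-w^*\|_M\ge\Delta_k$. Inequality (3.3) with $u=w^*$ gives $d^2+\|e_k\|^2\le d\,\Delta_{k-1}$. If $\Delta_k>0$, it follows that

$$\Delta_{k-1}\ge d+\frac s{1-s}\frac{\Delta_k^2}{d}\ge\frac{\Delta_k}{1-s},$$

because the middle expression is nondecreasing for $d\ge\Delta_k$. Theorem 3.1 gives $\|e_k\|\le\Delta_{k-1}$, so $\rho\le1-s$. ∎

**Remark 3.1.** Some restriction on the regularizer is necessary. Replace $\|\cdot\|_1$ by $|\langle\eta,\cdot\rangle|$ with $\|\eta\|=1$. Then PDFP²O becomes Algorithm 1 for the single row $\eta^TD$. If $D$ is nonzero and lacks full row rank, $\|D^T\eta\|$ can be positive and arbitrarily small. By Theorem 3.3, no factor below $1$ then holds for all convex regularizers.

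### 3.3 Lower bound for dynamic stepsizes

Lemma 3.4 uses a single mode, which a varying stepsize might remove. Dynamic stepsizes require a different example.

**Theorem 3.4.** *Let $D$ be the grid matrix with $N\ge9$. Fix $\kappa\ge1$, a scheme of the form of Algorithm 3, and $k\ge0$. There are a function $f_2(x)=\frac12\|Ax-b\|^2$ with $I\preceq A^TA\preceq\kappa I$ and a starting point with*

$$x_0\ne x^*,\qquad y_0\in C,\qquad \operatorname{dist}(y_0,Y^*)\le n\kappa\|x_0-x^*\|,\tag{3.12}$$

*for which the following hold.*

*(i) If $k<n/62$, then $\|x_k-x^*\|\ge\frac12\|x_0-x^*\|$.*

*(ii) If the scheme is continuous and $\kappa\ge2$, then*

$$\|x_k-x^*\|\ge\frac12\exp\Big(-\frac{500\,k}{n\sqrt\kappa}\Big)\|x_0-x^*\|.$$

*Proof.* **Step 1: two corridors.** Let $J=\lfloor(N-1)/8\rfloor$. The first corridor consists of:

- the pixels $(i,j)$ with $i\in\{2,4,\dots,4J\}$ and $2\le j\le N-1$;
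- the right connectors $(i,N-1)$ with $i\equiv3\pmod4$ and $2<i<4J$;
- the left connectors $(i,2)$ with $i\equiv1\pmod4$ and $2<i<4J$;
- the two ends $(2,1)$ and $(4J,1)$.

The second corridor is its translate by $4J$ rows. The corridors are not adjacent, and each induces a path with $p=2J(N-1)+1$ pixels. We call the edges of these paths *corridor edges*, and all other edges *wall edges*. Put $q=\lfloor p/3\rfloor$. Since $J\ge N/16$ and $N\ge9$,

$$q\ge\frac{N(N-1)/8-1}{3}\ge\frac n{31},\qquad p<4q.\tag{3.13}$$

Every corridor pixel has exactly two neighbours outside the corridors. We assign signs to the outside pixels so that these two neighbours always have opposite signs.

First give row $2i+1$ the sign $(-1)^i$, and give the even rows the sign $+$. This settles every corridor pixel except the connectors and their neighbours on the path. Each of those has exactly one outside neighbour in column $1$ or $N$, and that neighbour touches no other corridor pixel. We reset its sign as required.

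Let $B>0$. Define $x_0$ to be $0$ on the corridors. At any other pixel $(i,j)$, give it the assigned sign and the modulus $B$ or $2B$, according as $i+j$ is even or odd. Put $y_0=\operatorname{sign}(Dx_0)$, which does not depend on $B$. Then

$$|Dx_0|\ge B\ \text{on wall edges},\qquad y_0=0\ \text{on corridor edges},\qquad D^Ty_0=0\ \text{on corridor pixels}.\tag{3.14}$$

**Step 2: the data term.** Call the pair formed by the $l$-th pixels of the two corridors *site* $l$, and regard its two values as an element of $\mathbb R^2=\mathbb C$. The two edges from site $l$ to site $l+1$ are paired in the same way and assigned to site $l$. Orient all corridor edges along the paths; changing the signs of rows of $D$ does not affect the primal iterates.

Let $Z_0$ be the first $q$ sites and $Z_1$ the last $q$. The distance between these zones exceeds $q$.

For an angle $\varphi$, let $P$ and $Q$ be the orthogonal projections of $\mathbb C$ onto $\mathbb R$ and $e^{\mathrm i\varphi}\mathbb R$. Let $H$ act as $I+(\kappa-1)P$ at each site of $Z_0$, as $I+(\kappa-1)Q$ at each site of $Z_1$, and as the identity elsewhere. Let $\psi$ equal $1\in\mathbb C$ on $Z_0$ and $0$ elsewhere. For $\varepsilon\ge0$, define

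$$f_2(x)=\tfrac12\big\|H^{1/2}(x-x_0-D^Ty_0-\varepsilon\psi)\big\|^2.$$

Let $\xi^*$ vanish outside the corridors and take at every site the value

$$\zeta=q\kappa\,\big[pI+q(\kappa-1)(P+Q)\big]^{-1}(1).\tag{3.15}$$

Then $H(\xi^*-\psi)$ sums to zero along each corridor. So it equals $-D^T\eta^*$ for some $\eta^*$ supported on corridor edges. For small $\varepsilon$, the optimality conditions give

$$x^*=x_0+\varepsilon\xi^*,\qquad y_0+\varepsilon\eta^*\in Y^*.$$

By (3.15), $|\zeta|\ge q/p$, and hence $\|H\psi\|=\kappa\sqrt q\le2\kappa\|\xi^*\|$. On paths with $p$ vertices, $\|D^T\eta^*\|\ge\frac2p\|\eta^*\|$. Therefore $\|\eta^*\|\le\frac32p\kappa\|\xi^*\|\le n\kappa\|\xi^*\|$. This proves (3.12) for small $\varepsilon>0$.

**Step 3: the wall edges stay saturated.** We claim that $B$ can be fixed so that, for all $\varphi$, all small $\varepsilon\ge0$ and all $j\le k$,

$$x_j=x_0+t_jD^Ty_0+\varepsilon\xi_j,\qquad y_j=y_0+\varepsilon\eta_j.\tag{3.16}$$

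Here $t_j$ is a scalar, $\xi_j$ is supported on corridor pixels, and $\eta_j$ on corridor edges. They start from zero, and

$$\begin{aligned}
\bar\xi_j&=\sum_{i\le j}a_{ji}H(\xi_i-\psi)+\sum_{i\le j}b_{ji}D^T\eta_i,\\
\eta_{j+1}&=\sigma_j(D\bar\xi_j)\big|_{\text{corridor edges}}+\sum_{i\le j}c_{ji}\eta_i,\\
\xi_{j+1}&=\sum_{i\le j}a'_{ji}H(\xi_i-\psi)+\sum_{i\le j+1}b'_{ji}D^T\eta_i.
\end{aligned}\tag{3.17}$$

Suppose that (3.16) holds up to some $j<k$. For $i\le j$ we then have

$$\nabla f_2(x_i)=(t_i-1)D^Ty_0+\varepsilon H(\xi_i-\psi),$$

so $\bar x_j=x_0+\bar t_jD^Ty_0+\varepsilon\bar\xi_j$ for a scalar $\bar t_j$. The quantities $t_i,\bar t_j,\xi_i,\bar\xi_j,\eta_i$ are bounded in terms of $N$, $\kappa$ and $\Lambda_0,\dots,\Lambda_k$ alone.

On a wall edge, the argument of $P_C$ is therefore $\sigma_jDx_0$ plus a term bounded independently of $B$, $\varphi$ and $\varepsilon\le1$. Since $\sigma_j\ge1/\Lambda_j$, it projects to $y_0$ when $B$ is large. On a corridor edge, (3.14) shows that the argument is $\varepsilon\eta_{j+1}$, which the projection leaves unchanged when $\varepsilon$ is small. This completes the induction.

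**Step 4: propagation along the corridors.** Define

$$u_{2i}=\cos^{2i}\varphi,\qquad u_{2i+1}=e^{\mathrm i\varphi}\cos^{2i+1}\varphi.$$

For even $i$ we have $Pu_i=u_i$ and $Qu_i=u_{i+1}$. For odd $i$ we have $Qu_i=u_i$ and $Pu_i=u_{i+1}$. Give the term $u_i$ at site $l$ the *cost*

$$iq+\operatorname{dist}(l,Z_{i\bmod2}).$$

The source $H\psi$ has cost zero. Multiplication by $H$ does not increase costs, because it turns $u_i$ into $u_{i+1}$ only in the opposite zone, where $u_i$ already costs at least $(i+1)q$. The matrices $D$ and $D^T$ move a term by at most two sites in one iteration of (3.17).

By induction, the value of $\xi_k$ at each site is a real linear combination of terms of cost at most $2k$. Its weights depend only on $\kappa$ and on the coefficients of the scheme.

At a site of $Z_1$, both $u_{2i}$ and $u_{2i+1}$ cost at least $(2i+1)q$. Hence only $u_0,\dots,u_{2d-1}$ occur there, where

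$$d=\lfloor k/q+1/2\rfloor\le2k/q.\tag{3.18}$$

If $k<q/2$, then $d=0$ and $\xi_k$ vanishes on $Z_1$. In that case, for every $\varphi$,

$$\|x_k-x^*\|\ge\sqrt{q/p}\;\|x_0-x^*\|.$$

With (3.13), this proves (i).

**Step 5: choice of the angle.** Assume that the scheme is continuous and $\kappa\ge2$. For $\varepsilon=0$, Step 3 shows that the history does not depend on $\varphi$, and so neither do the coefficients. Let $\xi_k^0$ be given by (3.17) with these coefficients.

By Step 4, the value of $\xi_k^0$ at each site of $Z_1$, as a function of $\varphi$, lies in

$$\operatorname{span}\{e^{2\mathrm ij\varphi}:\ -d<j\le d\}.\tag{3.19}$$

Put $\delta=p/(q(\kappa-1))$, and define $\omega>0$ by $\cosh\omega=1+\delta$. Inverting the $2\times2$ matrix in (3.15) gives

$$\zeta=\frac\kappa{\kappa-1}\cdot\frac{1+2\delta-e^{2\mathrm i\varphi}}{\cosh2\omega-\cos2\varphi}.$$

We use the expansion of the Poisson kernel,

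$$\frac{\sinh2\omega}{\cosh2\omega-\cos2\varphi}=\sum_{j\in\mathbb Z}e^{-2\omega|j|}e^{2\mathrm ij\varphi}.$$

It shows that the coefficients $\hat\zeta_j$ of $e^{2\mathrm ij\varphi}$ in $\zeta$ satisfy $\hat\zeta_{-j}=e^{-2\omega j}\hat\zeta_0$ and $\hat\zeta_{1+j}=e^{-2\omega j}\hat\zeta_1$ for $j\ge0$. Thus the frequencies missing from (3.19) carry exactly the fraction $e^{-4\omega d}$ of $\int_0^\pi|\zeta|^2\,d\varphi$. Summing Parseval's identity over $Z_1$ gives

$$\int_0^\pi\|\xi_k^0-\xi^*\|^2\,d\varphi\ \ge\ \frac qp\,e^{-4\omega d}\int_0^\pi\|\xi^*\|^2\,d\varphi.$$

Since $q/p>\frac14$, some $\varphi$ satisfies $\|\xi_k^0-\xi^*\|>\frac12e^{-2\omega d}\|\xi^*\|$.

Fix this angle. By induction over the iterations, the history and the coefficients depend continuously on $\varepsilon$, so $\xi_k\to\xi_k^0$ as $\varepsilon\to0$. For small $\varepsilon>0$, restricting to the corridor pixels gives

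$$\|x_k-x^*\|\ge\varepsilon\|\xi_k-\xi^*\|\ge\tfrac12e^{-2\omega d}\|x_0-x^*\|.$$

Finally, $\delta\le8/\kappa$, so $\omega\le\sqrt{2\delta}\le4/\sqrt\kappa$. By (3.13) and (3.18), $2\omega d\le496k/(n\sqrt\kappa)$. ∎

Combining the bounds shows how far a choice of stepsizes can improve the algorithm.

**Theorem 3.5.** *Let $D$ be the grid matrix, $N\ge9$ and $\kappa\ge2$.*

*(a) Algorithm 1 with $\lambda=\frac18$ and $\gamma=1/(\kappa+n\sqrt\kappa)$ has*
$$1-\rho\ge\frac1{14(\kappa+n\sqrt\kappa)}.$$

*(b) Every continuous case of Algorithm 3 has $1-\rho\le500/(n\sqrt\kappa)$. Algorithm 2, with any continuous rule such that $\gamma_k\le2/\kappa$, has*
$$1-\rho\le\frac{502}{\kappa+n\sqrt\kappa}.$$

*(c) Algorithm 1 with $\lambda=\frac18$ and $1/\kappa\le\gamma<2/\kappa$ has $1-\rho\le\pi^2/(2n^2)$.*

*Proof.* Since $\|D\|^2\le8$, the value $\lambda=\frac18$ is admissible. Lemma 3.2 then gives $n^{-2}\le s\le\pi^2/(8n^2)$. In case (a), $s/(\gamma\kappa)\ge1/(n\sqrt\kappa)\ge\gamma$, so $\theta=\gamma$. In case (c), $\theta\le s$. Both claims follow from Theorem 3.3.

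The first claim of (b) follows from Theorem 3.4(ii) and (3.12). For the second, take $f_2=\frac12\|x\|^2$, so that $x^*=0$. Since $D\mathbf 1=0$, Algorithm 2 multiplies $\langle\mathbf 1,x_k\rangle$ at each step by

$$1-(1-\alpha_k)\gamma_k\ge1-2/\kappa.$$

Thus $1-\rho\le\min\{2/\kappa,\,500/(n\sqrt\kappa)\}\le502/(\kappa+n\sqrt\kappa)$. ∎

**Remark 3.2.** The experiment in [1] uses $\gamma_k=f_2(x_k)/\|\nabla f_2(x_k)\|^2$. Part (b) covers this rule once it is truncated to a compact subinterval of $(0,2/\kappa]$. Indeed, Step 5 needs continuity only along the run with $\varepsilon=0$. For Algorithm 2 that run has $x_j=x_0$ and $\nabla f_2(x_j)=-D^Ty_0$. This vector is nonzero because $\langle D^Ty_0,x_0\rangle=\|Dx_0\|_1>0$.

## 4 Connections to other algorithms

### 4.1 Primal-dual methods

Liang, Fadili and Peyré [9] prove local linear convergence of primal-dual splitting under a nondegeneracy condition, with a rate that depends on the solution. Theorems 3.1 and 3.2 are global and uniform in the data, and they allow degenerate solutions.

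Optimal accelerated rates are known for affine constraints [10]; see also [11]. Condat, Sadiev and Richtárik [12] accelerate PDFP²O by momentum in three cases: a smooth regularizer, an injective $D^T$, and linear constraints. Total variation falls under none of these. Theorem 3.5 shows that for this regularizer, and for $2\le\kappa\le n^2$, constant stepsizes are already optimal in order among continuous cases of Algorithm 3.

Table 1. Worst-case iterations per digit for the grid matrix ($N\ge9$, $\kappa\ge2$).

| Method | Order |
|---|---|
| Algorithm 1, $\lambda=1/8$, $\gamma=1/\kappa$ | $\Theta(\kappa+n^2)$ |
| Algorithm 1, best constant stepsizes | $\Theta(\kappa+n\sqrt\kappa)$ |
| Algorithm 2, best continuous rule with $\gamma_k\le2/\kappa$ | $\Theta(\kappa+n\sqrt\kappa)$ |
| Algorithm 3, any continuous rule | $\Omega(n\sqrt\kappa)$ |

The lower bound does not cover methods that solve linear systems involving $D^TD$, such as the alternating split Bregman method. For discontinuous rules, Theorem 3.4 gives only the bound in part (i).

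### 4.2 Dual and distributed methods

The closest results concern denoising, where $\kappa=1$. For decomposable submodular functions with a bounded number of summands, Nishihara, Jegelka and Jordan [13] prove a bound of order $n^2$ for alternating projections, with a matching example on a cycle. Ene and Nguyen [14] reach order $n$ by acceleration with restarts. On a cycle, $n$ is comparable to the diameter. Our lower bounds show that these orders persist on the grid, and they add the dependence on $\kappa$.

Theorem 3.1 follows the familiar route from an error bound to a linear rate [15]. Theorem 3.2 is a primal-dual counterpart of the heavy-ball estimates in [16], which also allow several minimizers. Its comparison of a gradient with an average of past gradients is an inequality of Zames–Falb type; see [17].

Theorem 3.4 borrows two ideas. Splitting a hard quadratic between distant nodes comes from distributed optimization [18, 19]. Treating the iterate as a polynomial in a parameter of the instance comes from [20]. The additional ingredient is the image (3.14), whose jumps make the algorithm behave as if the grid were two long paths.

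## 5 Numerical illustration

The figures below are evaluations of the bounds, not experiments. Take $N=256$ and $\lambda=1/8$, as in [1], and consider denoising, so that $\kappa=1$.

With $\gamma=1$, Theorem 3.3 gives the exact worst-case factor

$$\rho=1-\tfrac12\sin^2\frac{\pi}{131072}\approx1-2.9\times10^{-10}.$$

This is about $8\times10^9$ iterations per decimal digit. The least positive eigenvalue of $DD^T$ would wrongly suggest about $1.2\times10^5$.

With $\gamma=\sqrt{2s}\approx2.4\times10^{-5}$, Theorem 3.2 guarantees asymptotically at most $1.6\times10^6$ iterations per digit for every image. In the other direction, $q=5270$ in the proof of Theorem 3.4. So no case of Algorithm 3 can guarantee to halve the error within $2634$ iterations, although the diameter of the grid is $510$.

These are worst-case figures, and typical images may be much easier. The upper bounds also require strong convexity, which the sparse-angle tomography problem of [1] lacks unless a quadratic term is added.
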